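\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\zero}{\mathbf 0}
\newcommand{\calo}{\mathcal O}

\title{Harmonic stepsizes without symmetry:\\ the order of the convergence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Barzilai--Borwein and harmonic stepsizes, without line search, for linear systems whose matrix has a positive definite symmetric part. For symmetric matrices, Ferrandi, Hochstenbach and Kreji\'c proved R-linear convergence for steps of up to $\xi^{-1}$ times the long Barzilai--Borwein step, with $\xi>\frac12$. We remove the symmetry hypothesis and allow retards of up to $m$ iterations. If $\nu$ is the size of the skew-symmetric part relative to the symmetric part, convergence is R-linear whenever $\nu\log(1+m\nu)\le c\,(2\xi-1)$, for an absolute constant $c>0$. Neither this condition nor the error bound involves the dimension. Examples show that the condition is optimal, up to the value of $c$, for all $\xi\in(\frac12,1]$ and all $m$.
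\end{abstract}

\section{Introduction}
We consider the linear system $A\bx=\bb$, with $A\in\mathbb R^{n\times n}$, and the iteration
\begin{equation}\label{iter}
\bx_{k+1}=\bx_k-\beta_k\,\bg_k,\qquad \bg_k=A\bx_k-\bb,
\end{equation}
which stops if $\bg_k=\zero$. For symmetric positive definite (SPD) $A$, this is the gradient method for a strictly convex quadratic. Here we only require that $H=\frac12(A+A^T)$ is SPD. We measure the departure from symmetry by
\[
\nu=\|H^{-1/2}SH^{-1/2}\|,\qquad S=\tfrac12(A-A^T).
\]
All norms are 2-norms, and $\kappa(A)=\|A\|\,\|A^{-1}\|$.

With $\bs_{k-1}=\bx_k-\bx_{k-1}$ and $\by_{k-1}=A\bs_{k-1}$, the harmonic stepsize with target $\tau_k$, or TBB step, of Ferrandi, Hochstenbach and Kreji\'c \cite{FHK} is
\begin{equation}\label{tbb}
\beta_k(\tau_k)=\frac{\bs_{k-1}^T(\by_{k-1}-\tau_k\,\bs_{k-1})}{\by_{k-1}^T(\by_{k-1}-\tau_k\,\bs_{k-1})}.
\end{equation}
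The targets $\pm\infty$ and $0$ give the Barzilai--Borwein (BB) steps $\beta_k^{\rm BB1}$ and $\beta_k^{\rm BB2}$ \cite{BB}. The main theorem of \cite[Sec.~5.3]{FHK}, which builds on \cite{Ray,DL,Dai}, gives R-linear convergence for SPD matrices. It covers all steps that are bounded away from zero and satisfy $\beta_k\le\xi^{-1}\beta_k^{\rm BB1}$ for some $\xi>\frac12$.

More is known in the SPD case. Steps with retards are treated in \cite{FMMR,Dai}, Hilbert spaces in \cite{AK}, and explicit rates in \cite{LS,LH}. Yang and Yuan \cite{YY1} have shown that the worst asymptotic factor of either BB method is $(\kappa(A)-1)/(\kappa(A)+1)$; see also \cite{YY2}. These analyses rely on an orthogonal spectral decomposition. For nonsymmetric systems, Dai, Liao and Li \cite{DLL} analyze the BB method in two variables, while La Cruz and Raydan \cite{LR} add a nonmonotone line search.

In this paper, we determine the order of the asymmetry that the theorem of \cite{FHK} tolerates. The steps may also use information that is up to $m$ iterations old. We prove R-linear convergence under the condition
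\begin{equation}\label{cond}
\nu\,\log(1+m\nu)\le c\,(2\xi-1),
\end{equation}
where $c>0$ is an absolute constant. The matrix need not be normal or diagonalizable, and the case $\nu=0$ contains the theorem of \cite{FHK}. With a larger absolute constant in \eqref{cond}, the statement is false for every $\xi\in(\frac12,1]$ and every $m\ge1$. We do not determine the best constant, and the one given by our proof is very small.

Section~\ref{sec:rq} shows that the Rayleigh quotients along a Krylov sequence are almost increasing. This property replaces the eigenvector expansion in the convergence analysis of Section~\ref{sec:conv}, which leads to our main result, Theorem~\ref{thm:main}. The matching examples are given in Section~\ref{sec:sharp}, and conclusions in Section~\ref{sec:concl}.

\section{Moments and Rayleigh quotients}\label{sec:rq}
For a vector $\bu$ and $l=0,1,\dots$, define the moments
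\[
\mu_{2l}(\bu)=\|A^l\bu\|^2,\qquad \mu_{2l+1}(\bu)=(A^l\bu)^TA\,(A^l\bu).
\]
For $\bu\ne\zero$ they are positive, and we write $r_j(\bu)=\mu_{j+1}(\bu)/\mu_j(\bu)$. Thus $r_{2l}$ is the Rayleigh quotient of $A^l\bu$, and $r_{2l+1}$ is its harmonic Rayleigh quotient. For \emph{even} $j$, expanding the square gives
\begin{equation}\label{rec}
\mu_j((I-\beta A)\bu)=\mu_j(\bu)-2\beta\,\mu_{j+1}(\bu)+\beta^2\mu_{j+2}(\bu).
\end{equation}

Since $H^{-1/2}SH^{-1/2}$ is skew-symmetric, $\|H^{-1/2}AH^{-1/2}\|^2=1+\nu^2$. Therefore
\begin{equation}\label{sector}
(\bv^TA\bw)^2\le(1+\nu^2)\,(\bv^TA\bv)\,(\bw^TA\bw).
\end{equation}
The Cauchy--Schwarz inequality gives $r_{2l}\le r_{2l+1}$, and \eqref{sector} with $\bv=A\bw$ gives $r_{2l+1}\le(1+\nu^2)\,r_{2l+2}$. Hence
\begin{equation}\label{short}
\log r_i\le\log r_j+\nu^2\,(j-i),\qquad i\le j.
\end{equation}
For $\nu=0$ this is the classical log-convexity of moments.

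To improve \eqref{short} for distant indices, we use the theorem of Crouzeix and Palencia \cite{CP}. It states that $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$ for every rational function $f$ without poles in the field of values $W(A)=\{\bv^*A\bv:\bv\in\mathbb C^n,\ \|\bv\|=1\}$. This yields an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:lk}
Let $p\ge1$ and $d\ge2$ be integers with $p\nu\le1$, and let $B=A^p$ or $B=A^{-p}$. Then
\[
\|B\bv\|\le3d\,\|\bv\|^{1-1/d}\,\|B^d\bv\|^{1/d}\qquad\text{for all }\bv.
\]
\end{lemma}
\begin{proof}
Every $\lambda\in W(A)$ has $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}\lambda|\le\nu\operatorname{Re}\lambda$, so $|\arg\lambda|\le\nu$. For $s>0$, the number $z=s\lambda^{\pm p}$ therefore has positive real part. In the identity
\[
z=z\Big(1-\Big(\frac z{1+z}\Big)^{d-1}\Big)+(1+z)^{1-d}\,z^d,
\]
the first term has modulus at most $(d-1)|z|/|1+z|\le d-1$, and $|1+z|^{1-d}\le1$. By the Crouzeix--Palencia theorem,
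\[
s\,\|B\bv\|\le(1+\sqrt2)\,\big((d-1)\,\|\bv\|+s^d\,\|B^d\bv\|\big).
\]
Now choose $s$ such that $s^d\|B^d\bv\|=\|\bv\|$.
\end{proof}

\begin{proposition}\label{prop:mono}
There is an absolute constant $C_0$ such that, for $\nu\le1$, $\bu\ne\zero$ and $i\le j$,
\[
\log r_i(\bu)\le\log r_j(\bu)+C_0\,\nu\log(1+\nu\,(j-i)).
\]
\end{proposition}
\begin{proof}
By \eqref{short} we may assume $\nu>0$. Let $p=\lfloor1/\nu\rfloor$, so that $\frac12\le p\nu\le1$. Let $i'\in\{i,i+1\}$ be even, and put $d=\lfloor(j-i')/(2p)\rfloor$. If $d\le1$, then $\nu(j-i)\le4$ and the claim follows from \eqref{short}.

Let $d\ge2$. Denote by $a$ the mean of $\log r_l$ over the $2pd$ indices $i'\le l<i'+2pd$. Denote by $a_1$ and $a_2$ the means over the first and the last $2p$ of these indices. With $\bv=A^{i'/2}\bu$ and $B=A^p$,
\[
e^{pda}=\frac{\|B^d\bv\|}{\|\bv\|},\qquad e^{pa_1}=\frac{\|B\bv\|}{\|\bv\|},\qquad e^{pa_2}=\frac{\|B^d\bv\|}{\|B^{d-1}\bv\|}.
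\]
Lemma~\ref{lem:lk}, applied to $(B,\bv)$ and to $(B^{-1},B^d\bv)$, shows that $a_1-a$ and $a-a_2$ are at most $p^{-1}\log(3d)$. By \eqref{short}, $\log r_i\le a_1+2p\nu^2$ and $a_2\le\log r_j+4p\nu^2$. Altogether,
\[
\log r_i-\log r_j\le4\nu\log(3d)+6\nu.
\]
The result follows from $2\le d\le\nu\,(j-i)$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We follow the vectors $A^{-J}\bg_k$, where $J$ is a large multiple of $m$. Their norms need not decrease at every step. We will see that any increase is small compared with terms that have been gained in the preceding $m$ steps.

\subsection{Assumptions for the stepsize}
As in the gradient method with retards \cite{FMMR}, the step may refer to an earlier residual and to a power of the matrix.

\begin{assumption}\label{ass}
We have $\beta_0>0$, and there are $\xi\in(\frac12,1]$, $\beta_{\min}>0$ and an integer $m\ge1$ with the following property. For every $k\ge1$ there are integers $t$ and $\ell$, with $\max\{0,k-m\}\le t\le k$ and $0\le\ell\le m$, such that
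\[
\beta_{\min}\le\beta_k\le\xi^{-1}\,\frac{\bw^T\bw}{\bw^TA\bw},\qquad\bw=A^{-\ell}\bg_t.
\]
\end{assumption}

The choice $t=k-1$, $\ell=0$ gives the bound $\beta_k\le\xi^{-1}\beta_k^{\rm BB1}$.

For comparison, we recall \cite[Assumption~1]{FHK}. There $A$ is SPD with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\gamma_1,\dots,\gamma_n$ be the coordinates of $\bg_{k-1}$ in an orthonormal eigenbasis. The requirement is that, for constants $\xi_{\rm low}\in(\frac12,1]$, $\xi^{\rm up}\ge1$ and $K>0$, and with $\theta=1+(2\xi_{\rm low})^{-1}<2$,
\begin{itemize}
\item[(a)] $\xi_{\rm low}\lambda_1\le\beta_k^{-1}\le\xi^{\rm up}\lambda_n$;
\item[(b)] for $1\le j<n$ and $\varepsilon>0$, the inequalities $\sum_{i\le j}\gamma_i^2\le\varepsilon$ and $\gamma_{j+1}^2\ge K\varepsilon$ imply $\beta_k\lambda_{j+1}\le\theta$.
\end{itemize}

\begin{lemma}\label{lem:cover}
Assumption~\ref{ass} holds in the following cases.
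\begin{itemize}
\item[(i)] The steps are \eqref{tbb} with arbitrary targets $\tau_k\in[-\infty,0]$. Here $m=1$ and $\xi=1$.
\item[(ii)] The steps are \eqref{tbb} with $\tau_k=\rho_k/\beta_k^{\rm BB2}$ and $\rho_k\ge\rho>2$. Here $m=1$ and $\xi=(\rho-1)/\rho$.
\item[(iii)] $A$ is SPD and the steps satisfy (a) and (b).
\end{itemize}
In (i) and (ii) we may take $\beta_{\min}=((1+\nu^2)\|H\|)^{-1}$.
\end{lemma}
\begin{proof}
By \eqref{sector}, $\|A\bs\|^4\le(1+\nu^2)\|H\|\,\|A\bs\|^2\,\bs^TA\bs$, so that $\beta_{\min}\le\beta_k^{\rm BB2}\le\beta_k^{\rm BB1}$. As in \cite{FHK}, the step in (i) lies between the two BB steps, and the step in (ii) equals $(\rho_k\beta_k^{\rm BB1}-\beta_k^{\rm BB2})/(\rho_k-1)$. This proves both parts.

For (iii), let $l$ be the largest index with $\beta_k\lambda_l\le\theta$. It exists by (a), since $\xi_{\rm low}^{-1}\le\theta$. For $l\le j<n$ the conclusion of (b) fails, so $\gamma_{j+1}^2\le K\sum_{i\le j}\gamma_i^2$. For any $m$, the vector $\bw=A^{-m}\bg_{k-1}$ therefore satisfies
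\[
\|\bg_{k-1}\|^2\le(1+K)^n\sum_{i\le l}\gamma_i^2\le(1+K)^n\,(\theta/\beta_k)^{2m}\,\|\bw\|^2.
\]
By \eqref{short} with $\nu=0$, we have $r_0(\bw)^{2m}\le\|\bg_{k-1}\|^2/\|\bw\|^2$. Hence $\beta_k\,r_0(\bw)\le\theta\,(1+K)^{n/(2m)}$. This bound does not depend on $k$, and is less than $2$ for large $m$. The lower bound on $\beta_k$ is part of (a).
\end{proof}

\subsection{Bounds on moments}
We fix the parameters
\[
\sigma=(2\xi)^{1/3},\qquad\eta=\sigma-1,\qquad\omega=\sigma^{1/2002},\qquad\Delta=10^5,\qquad N=\Delta\,m,
\]
which have not been optimized. Note that $1<\sigma<1.26$, $\eta\ge(2\xi-1)/4$ and $\omega-1\le\eta/2002$. The last bound gives
\begin{equation}\label{half}
a\ge1+\tfrac12\eta\quad\Longrightarrow\quad a/\omega-1\ge\tfrac12(a-1).
\end{equation}
Throughout this subsection we suppose that
\begin{equation}\label{mono}
r_i(\bu)\le\omega\,r_j(\bu)\qquad\text{for all }\bu\ne\zero\text{ and }0\le i\le j\le68N.
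\end{equation}

Consider any $\bu\ne\zero$ and $\beta>0$, and let $\bu'=(I-\beta A)\bu$. Moments and quotients without an argument refer to $\bu$. With $z_j=\frac12\sigma\beta\,r_j$, identity \eqref{rec} becomes
\begin{equation}\label{recz}
\mu_j(\bu')-\mu_j=4\sigma^{-2}\,\mu_j\,z_j\,(z_{j+1}-\sigma),\qquad j\text{ even}.
\end{equation}
Writing $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, we define
\[
P=\tfrac12\sigma\beta\,\mu_1\,\big(\eta+(1-z_1)_+\big),\qquad T=\big(\tfrac12\sigma\beta\big)^N\mu_N\,(z_N-1)_+.
\]
The first lemma shows that $P$ measures the progress made by the step, while $T$ bounds the damage done if the step is too long.

\begin{lemma}\label{lem:descent}
We have $\sigma^2\,(\|\bu\|^2-\|\bu'\|^2)\ge2P-8T$.
\end{lemma}
\begin{proof}
Let $D=\frac12\sigma\beta\mu_1$. By \eqref{recz}, the left-hand side equals $4D(\sigma-z_1)$. If $z_1\le1+\frac12\eta$, then $\sigma-z_1\ge\frac12\eta+(1-z_1)_+$, so that $D(\sigma-z_1)\ge\frac12P$.

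Otherwise, \eqref{mono} and \eqref{half} give $z_j-1\ge\frac12(z_1-1)>0$ for $1\le j\le N$. Then $T=D\,z_1\cdots z_{N-1}(z_N-1)\ge\frac12D(z_1-1)$, and hence $D(\sigma-z_1)=P-D(z_1-1)\ge P-2T$.
\end{proof}

Assumption~\ref{ass} concerns an earlier residual, so we need a quantity that can be followed from one iteration to the next. For a scale $\zeta>0$, let
\[
M_j=\zeta^j\mu_j,\qquad y_j=\zeta\,r_j=M_{j+1}/M_j,\qquad\Phi_L(\bu)=\zeta^L\mu_L(\bu)-\zeta^2\mu_2(\bu).
\]
By \eqref{mono}, $y_i\le\omega\,y_j$ for $i\le j\le68N$. We use this repeatedly below.

\begin{lemma}\label{lem:T}
For $\zeta=\frac12\sigma^2\beta$, we have $16\,T\le P+(2N)^{-1}\,(\Phi_{65N}(\bu))_+$.
\end{lemma}
\begin{proof}
Here $y_j=\sigma z_j$. We may assume $T>0$, so that $y_N>\sigma$. By \eqref{half}, $y_j\ge1+\frac12(y_N-1)$ for $N\le j<65N$. Bernoulli's inequality gives
\[
32N\,T\le32N\,M_N\,(y_N-1)\le M_{65N}-M_N=\Phi_{65N}(\bu)+M_2-M_N.
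\]
It remains to show that $M_2-M_N\le2NP$, and we may assume $M_2>M_N$. Then $y_j<1$ for some $2\le j<N$. Hence $y_1\le\omega$ and $M_2=y_1\zeta\mu_1\le\sigma\beta\mu_1$. Moreover, $y_j\ge\sigma z_1/\omega\ge z_1$ for $1\le j<N$, so that $M_N\ge M_2\,(1-N(1-z_1)_+)$. Thus $M_2-M_N\le N\sigma\beta\mu_1(1-z_1)_+\le2NP$.
\end{proof}

The next lemma is the key estimate. It holds for every ratio of $\beta$ to $\zeta$, at the price of a bounded shift of the index $L$.

\begin{lemma}\label{lem:step}
For every $\zeta>0$ and every even $L$ with $65N\le L\le66N$,
\[
\Phi_L(\bu')\le\max\{0,\ \Phi_L(\bu),\ \Phi_{L+\Delta}(\bu)\}+48\,(P+T).
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_L(\bu)$, $M_j'=\zeta^j\mu_j(\bu')$ and $y=y_{L+1}$. Let $\chi=\sigma\beta/(2\zeta)$, so that $z_j=\chi y_j$ and
\[
P=\chi M_1\,(\eta+(1-z_1)_+),\qquad T=\chi^NM_N\,(\chi y_N-1)_+.
\]
Define $E=M_{L+1}\,(y^{2001}-1)$ if $y\ge\omega^2$, and $E=0$ otherwise.

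\textbf{Part I.} We show that
\begin{equation}\label{low}
M_2-M_2'\le48P+E.
\end{equation}
By \eqref{recz}, $M_2-M_2'=4\sigma^{-2}\chi M_1\,y_1y_2\,(\sigma-z_3)$, where
\[
\sigma-z_3\le\sigma-z_1/\omega\le2\,(\eta+(1-z_1)_+).
\]
If $y_2\le2$, then $y_1\le3$, and we obtain $M_2-M_2'\le48P$. If $y_2>2$, then $y_j\ge\frac32$ for $2\le j\le L+1$. In that case $E\ge M_{L+1}\ge M_2$, and \eqref{low} holds as well.

\textbf{Part II.} We show that
\begin{equation}\label{high}
M_L'-M_L\le4E+24T+\tfrac12\Phi_-.
\end{equation}
By \eqref{recz}, $M_L'-M_L=4\sigma^{-2}\chi M_{L+1}(\chi y-\sigma)$. We may therefore assume that $\chi y>\sigma=\omega^{2002}$.

If $\chi\le y^{1000}$, then $y>\omega^2$ and $\chi(\chi y-1)\le y^{2001}-1$. Hence $M_L'-M_L\le4E$.

Now let $\chi>y^{1000}$. Then $\chi^{1001/1000}>\omega^{2002}$, which gives $\chi^{1/1000}>\omega>1$. It follows that $y_j\le\omega y\le\chi^{1/500}$ for $j\le L+1$, and that
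\begin{equation}\label{cube}
M_L'-M_L\le4\,(\chi^3-1)\,M_{L+1}.
\end{equation}
There are two possibilities. If $y_N\ge\chi^{-1/2}$, we use $M_{L+1}\le\chi^{L/500}M_N\le\chi^{N/2}M_N$ to get
\[
T\ge\chi^{N/2}\,(\chi^{1/2}-1)\,M_{L+1}.
\]
Since $\chi^3-1\le6\chi^{5/2}(\chi^{1/2}-1)$, the right-hand side of \eqref{cube} is at most $24T$.

If $y_N<\chi^{-1/2}$, then $y_j\le\chi^{-1/2+1/500}$ for $2\le j\le N$. Consequently,
\[
\max\{M_L,M_{L+1}\}\le\chi^{-(N-1)/2+L/500}\,M_2\le\chi^{-N/4}M_2.
\]
By Bernoulli's inequality, $\chi^3-1\le\frac{12}N(\chi^{N/4}-1)$. The right-hand side of \eqref{cube} is thus at most
\[
\tfrac{48}N\,(1-\chi^{-N/4})\,M_2\le\tfrac12\,(M_2-M_L)=\tfrac12\Phi_-.
\]
This proves \eqref{high}.

\textbf{Part III.} By \eqref{low} and \eqref{high}, it suffices to prove
\begin{equation}\label{absorb}
\Phi+\tfrac12\Phi_-+5E\le\max\{0,\ \Phi,\ \Phi_{L+\Delta}(\bu)\}.
\end{equation}
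This is clear for $E=0$, so let $y\ge\omega^2$. Then $y_j\ge y/\omega\ge y^{1/2}$ for $L<j<L+\Delta$. Since $(\Delta-1)/2\ge21\cdot2001$,
\begin{equation}\label{shift}
M_{L+\Delta}\ge M_{L+1}\,y^{(\Delta-1)/2}\ge M_{L+1}+21E.
\end{equation}
Next, we claim that $M_L-\omega M_{L+1}\le\Phi_-$. The left-hand side equals $M_L(1-\omega y_L)$, so we may assume $\omega y_L<1$. Then $y_j\le\omega y_L<1$ for $j\le L$, whence $M_L\le\omega y_LM_2\le M_2$. Thus $M_L(1-\omega y_L)\le M_2(1-\omega y_L)\le M_2-M_L$, as claimed.

As $(\omega-1)M_{L+1}\le E$, the claim and \eqref{shift} give
\[
\Phi_{L+\Delta}(\bu)\ge\Phi-\Phi_-+20E.
\]
For $\Phi\ge0$, this implies \eqref{absorb} directly. For $\Phi<0$, it says that $\Phi_{L+\Delta}(\bu)$ is at least four times the left-hand side of \eqref{absorb}, and \eqref{absorb} follows again.
\end{proof}

\subsection{Proof of R-linear convergence}
We now combine the three lemmas with Proposition~\ref{prop:mono}. The weighted sum of past terms in the last part of the proof is a standard device for iterations with delays.

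\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $C_1$ with the following property. Let the symmetric part $H$ of $A$ be positive definite, let the stepsizes in \eqref{iter} satisfy Assumption~\ref{ass}, and suppose that
\[
\nu\,\log(1+m\nu)\le c\,(2\xi-1).
\]
Then the iteration terminates or converges R-linearly. More precisely, every iterate satisfies
\[
\|\bg_k\|\le3\,\big(\kappa(A)\,(1+\beta_0\|A\|)\big)^{C_1m}\,(1-\gamma)^{k/2}\,\|\bg_0\|,
\]
where
\[
\gamma=\min\Big\{\frac{(2\xi-1)\,\beta_{\min}\,\lambda_{\min}(H)}{16},\ \frac1{2m}\Big\}.
\]
\end{theorem}
\begin{proof}
\textbf{Part I.} We verify \eqref{mono}. If $c\le\log2$, the hypothesis implies $\nu\le1$. By concavity of the logarithm,
\[
C_0\,\nu\log(1+68N\nu)\le68\,\Delta\,C_0\,c\,(2\xi-1),\qquad\log\omega\ge\frac{\log2}{6006}\,(2\xi-1).
\]
For a sufficiently small absolute constant $c$, Proposition~\ref{prop:mono} therefore gives \eqref{mono}.

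\textbf{Part II.} Let $J=34N$ and $\bu_k=A^{-J}\bg_k$, so that $\bu_{k+1}=(I-\beta_kA)\bu_k$. Let $P_k$ and $T_k$ be the quantities $P$ and $T$ of the pair $(\bu_k,\beta_k)$. Put $Q_k=P_k+T_k$, and $Q_k=0$ for $k<0$. We show that, for $k\ge1$ with $\bg_k\ne\zero$,
\begin{equation}\label{delay}
\sigma^2\,(\|\bu_k\|^2-\|\bu_{k+1}\|^2)\ge Q_k-\frac1{8m}\sum_{j=1}^mQ_{k-j}.
\end{equation}
Fix $k$, take $t$ and $\ell$ from Assumption~\ref{ass}, and keep the scale $\zeta=\frac12\sigma^2\beta_k$ for all of $\bu_t,\dots,\bu_k$. The assumption states that $\beta_k\,r_{2(J-\ell)}(\bu_t)\le\xi^{-1}$, where $66N\le2(J-\ell)\le68N$. By \eqref{mono},
\[
\zeta\,r_j(\bu_t)\le\frac{\omega\,\sigma^2}{2\xi}\le1\qquad\text{for }j\le66N.
\]
Hence $\Phi_L(\bu_t)\le0$ for $2\le L\le66N$. For $t\le i\le k$, define
\[
\Psi_i=\max_{0\le j\le k-i}\big(\Phi_{65N+j\Delta}(\bu_i)\big)_+.
\]
All indices $65N+j\Delta$ are even and at most $66N$, since $k-t\le m$. Thus $\Psi_t=0$, and Lemma~\ref{lem:step} gives $\Psi_{i+1}\le\Psi_i+48Q_i$. It follows that $\Psi_k\le48\sum_{j=1}^mQ_{k-j}$. By Lemmas~\ref{lem:descent} and~\ref{lem:T},
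\[
\sigma^2\,(\|\bu_k\|^2-\|\bu_{k+1}\|^2)\ge(P_k+8T_k)+(P_k-16T_k)\ge Q_k-\frac{\Psi_k}{2N}.
\]
Since $24/N\le1/(8m)$, this proves \eqref{delay}.

\textbf{Part III.} Define
\[
V_k=\sigma^2\|\bu_k\|^2+U_k,\qquad U_k=\frac1{4m}\sum_{j=1}^m(m+1-j)\,Q_{k-j}.
\]
We have $U_{k+1}-U_k=\frac14Q_k-\frac1{4m}\sum_{j=1}^mQ_{k-j}$. Together with \eqref{delay}, this yields
\[
V_k-V_{k+1}\ge\frac34\,Q_k+\frac1{8m}\sum_{j=1}^mQ_{k-j}\ge\frac34\,P_k+\frac{U_k}{2m}.
\]
Moreover, $P_k\ge\frac12\sigma\eta\,\beta_{\min}\lambda_{\min}(H)\|\bu_k\|^2$. As $\eta\ge(2\xi-1)/4$ and $\sigma<\frac32$, we get $\frac34P_k\ge\gamma\,\sigma^2\|\bu_k\|^2$. Therefore $V_{k+1}\le(1-\gamma)V_k$ for $k\ge1$.

Finally, $\mu_j(\bu_0)\le\|A\|^j\|\bu_0\|^2$ implies
\[
V_1=\sigma^2\|\bu_1\|^2+\tfrac14Q_0\le3\,(1+\beta_0\|A\|)^{N+1}\|\bu_0\|^2.
\]
The bound now follows, with $C_1=34\Delta$, from $\|\bg_k\|^2\le\|A\|^{2J}V_k$, $\|\bu_0\|\le\|A^{-1}\|^J\|\bg_0\|$ and $\gamma\le\frac12$.
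\end{proof}

By Lemma~\ref{lem:cover}(iii), the case $\nu=0$ contains the convergence theorem of \cite{FHK}. By parts (i) and (ii) of that lemma, all strategies with nonpositive targets converge if $\nu^2\le c$, and the positive targets $\tau_k=\rho/\beta_k^{\rm BB2}$ converge if $\rho>2$ and $\nu^2\le c\,(\rho-2)/\rho$. The former include the adaptive BB method and the cotangent family of \cite{FHK}. For all these steps, $\gamma$ is of order $(2\xi-1)/\kappa(H)$. For the two BB methods on SPD matrices, this is the order of the sharp rate in \cite{YY1}, with a worse constant.

\section{Sharpness of the condition}\label{sec:sharp}
The following result shows that only the constant in \eqref{cond} can be improved. The logarithm in Part~III of the proof comes from the triangular truncation of Hilbert's matrix. This effect is classical in perturbation theory; see Kahan \cite{Kah}.

\begin{theorem}\label{thm:sharp}
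There is an absolute constant $C$ such that, for all $\xi\in(\frac12,1]$ and $m\ge1$, there is a real matrix $A$ with positive definite symmetric part and
\[
\nu\,\log(1+m\nu)\le C\,(2\xi-1),
\]
for which \eqref{iter} fails to converge for some $\bx_0$ and some stepsizes that satisfy Assumption~\ref{ass} with $\ell=0$.
\end{theorem}
\begin{proof}
Write $\delta=2\xi-1$. The absolute constants $m_0\ge36$ and $C_2\ge1$ will be fixed in Part~II.

\textbf{Part I: $m<m_0$.} Take
\[
A=\begin{bmatrix}1&-\sqrt\delta\\ \sqrt\delta&1\end{bmatrix},\qquad\beta_k=\xi^{-1}=\frac2{1+\delta}.
\]
All Rayleigh quotients equal $1$, so these steps are admissible. The matrix $I-\beta_kA$ is orthogonal, so $\|\bg_k\|$ is constant. Since $\nu=\sqrt\delta$, we have $\nu\log(1+m\nu)\le m_0\delta$.

\textbf{Part II: $m\ge m_0$ and $m\delta\le1/(4C_2)$.} Let $a=(C_2\delta/m)^{1/2}$, so that $ma\le\frac12$ and $\delta\le a\le1/(2m_0)$. Take
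\[
A=\begin{bmatrix}1&-2a\\ a/2&1\end{bmatrix}.
\]
Here $\lambda_{\min}(H)=1-\frac34a$ and $\|S\|=\frac54a$. Hence $\nu\le2a$ and $\nu\log(1+m\nu)\le4C_2\delta$.

Identify $\bg=(2\operatorname{Re}z,\ \operatorname{Im}z)^T$ with $z\in\mathbb C$. Then $A$ acts as multiplication by $1+ia$. The Rayleigh quotient of $\bg$ is $1-af(\psi)$, where $\psi$ is the argument of $z$ modulo $\pi$ and
\[
f(\psi)=\frac{3\sin\psi\cos\psi}{1+3\cos^2\psi}.
\]
The function $f$ is smooth, with mean zero and minimal period $\pi$. Starting from any $\bg_0\ne\zero$, choose the admissible steps
\[
\beta_k=\frac{\xi^{-1}}{1-aF_k},\qquad F_k=\max\{f(\psi_k),\ f(\psi_{\max\{0,k-m\}})\}.
\]
For $m_0$ large, the following expansions hold with absolute $\calo$-constants that do not depend on $C_2$. We have $\beta_k=2+2aF_k+\calo(\delta+a^2)$. Since $z_{k+1}=-(\beta_k-1+ia\beta_k)\,z_k$,
\[
\psi_{k+1}=\psi_k+2a+\calo(a^2),\qquad\log|z_{k+1}/z_k|=2aF_k+\calo(\delta+a^2).
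\]
For $k\ge m$ it follows that $F_k=F(\psi_k)+\calo(a)$, where
\[
F(\psi)=\max\{f(\psi),\ f(\psi-2ma)\}.
\]
This function is bounded and Lipschitz continuous, with absolute constants. Comparing $\sum_k2aF(\psi_k)$ with the integral of $F$, we see that every limit point of the running averages of the $F_k$ is within $\calo(a)$ of
\[
\frac1\pi\int_0^\pi F(\psi)\,d\psi=\frac1{2\pi}\int_0^\pi|f(\psi)-f(\psi-2ma)|\,d\psi\ge c_1ma.
\]
Here $c_1>0$ is absolute, because $s^{-1}\int_0^\pi|f(\psi)-f(\psi-s)|\,d\psi$ is continuous and positive for $s\in(0,1]$, and has a positive limit as $s\to0$. Thus, for an absolute constant $C_3$,
\[
\liminf_{k\to\infty}\,k^{-1}\log\|\bg_k\|\ge2c_1ma^2-C_3\,(\delta+a^2).
\]
The right-hand side is positive if we choose $c_1C_2\ge C_3$ and $c_1m_0>C_3$. The iteration then diverges.

\textbf{Part III: $m\ge m_0$ and $m\delta>1/(4C_2)$.} Let $d=1+\lceil\sqrt{m\delta}\,\rceil$, so that $2\le d\le m/4$. For $j=1,\dots,d$, let $\psi_j=\pi j/m$ and
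\[
\Lambda_j=\cos\psi_j\begin{bmatrix}\cos\psi_j&-\sin\psi_j\\ \sin\psi_j&\cos\psi_j\end{bmatrix}.
\]
Let $R\in\mathbb R^{d\times d}$ be strictly upper triangular, with $R_{ij}=1/(j-i)$ for $j>i$. For $s\ge0$, consider
\[
A=\operatorname{diag}(\Lambda_1,\dots,\Lambda_d)-s\,R\otimes I_2.
\]
The matrix $I-2A$ is block triangular, with the $2d$ distinct eigenvalues $-e^{\pm2i\psi_j}$. Hence $(I-2A)^m=(-1)^mI$ for every $s$.

For $s=0$ we have $\lambda_{\min}(H)=\cos^2\psi_d\ge\frac12$. For general $s$, the vector of all ones gives
\[
\lambda_{\min}(H)\le1-\frac sd\sum_{j=1}^{d-1}\frac{d-j}j=1-s\,h_d,\qquad h_d=\sum_{j=2}^d\frac1j.
\]
Take the smallest $s\ge0$ for which $\lambda_{\min}(H)\le1/(2\xi)$. Then $s\le\delta/h_d$ and, by continuity, $\lambda_{\min}(H)\ge\frac12$.

Let $\bg_0$ be an eigenvector of $H$ for $\lambda_{\min}(H)$, and let $\beta_k=2$ for all $k$. Then $\bg_t=\pm\bg_0$ whenever $m$ divides $t$. The iteration thus does not converge, and Assumption~\ref{ass} holds with $t=m\lfloor k/m\rfloor$.

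Hilbert's inequality \cite[Sec.~8.12]{HLP} states that $\|R-R^T\|\le\pi$. Since $m\delta$ is bounded below by an absolute constant, we obtain
\[
\nu\le2\,\|S\|\le\frac{2\pi d}m+\frac{\pi\delta}{h_d}=\calo\Big(\frac\delta{\log(2+m\delta)}\Big).
\]
In particular $m\nu=\calo(m\delta)$, and therefore $\nu\log(1+m\nu)=\calo(\delta)$.
\end{proof}

\begin{remark}
For $\xi=1$, the step in Part~III is exactly the inverse Rayleigh quotient of $\bg_t$. The example is then an orbit of the cyclic method that computes this step once and uses it $m$ times. This particular method thus always converges if $\nu\log(1+m)$ is below an absolute constant, and can fail if $\nu\log(1+m)$ is allowed to reach a larger one.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have extended the R-linear convergence theorem of \cite{FHK} to nonsymmetric matrices and to steps with retards, with an error bound that does not depend on the dimension. Instead of a spectral decomposition, the proof uses that the Rayleigh quotients along a Krylov sequence are almost increasing.

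Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the threshold for $\nu$, below which all stepsizes in Assumption~\ref{ass} converge, up to absolute factors. With $\delta=2\xi-1$, it is of order
\[
\sqrt{\delta/m}\quad\text{if }m\delta\le1,\qquad\qquad\frac\delta{\log(1+m\delta)}\quad\text{if }m\delta\ge1.
\]
The best constants remain open, and an individual stepsize rule may tolerate more asymmetry than the class as a whole.

\end{document}
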